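# Deciding Modal Logic with Eventualities Takes Deterministic Worst-Case Time $2^{n\pm o(n)}$

Claude

*Autonomous unpublished manuscript*

We determine the base of the exponential in the deterministic worst-case complexity of satisfiability for modal logic with eventualities. On a word RAM with polynomial word length, formulas with $n$ symbols require time $2^n/n^{O(1)}$. This lower bound uses no complexity-theoretic hypothesis. It is matched, up to a factor $2^{o(n)}$, by an implementation of Kaminski and Smolka's incremental tableau procedure. Up to a factor polynomial in the formula size, the same bounds hold for PDL with or without converse, where $n$ then counts the occurrences of predicates and actions.

## 1 Introduction

A decision procedure for a modal logic with eventualities is commonly called worst-case optimal if it runs in exponential time. The justification goes back to Fischer and Ladner [6], who show that PDL is EXPTIME-hard. Their lower bound has an unspecified constant in the exponent. Pratt gives two deterministic exponential procedures, one deleting sets of formulas [14] and one building a graph tableau [15]. Together these results fix the complexity of PDL only up to a polynomial. They do not say whether formulas of size $n$ need time $1.01^n$ or $4^n$.

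Later work keeps the exponential bound and makes the procedures incremental. Goré and Widmann [8] check eventualities while the tableau is being built. Kaminski and Smolka [11] explain this method for the logic K\*, which is basic modal logic with $\Diamond^*$ and $\Box^*$. Their procedure alternates between expanding a tableau and pruning it. A direct implementation of pruning is quadratic in the size of the tableau. More importantly, the theory leaves open whether some different method is exponentially faster than building a tableau at all.

We show that no deterministic method is, in the worst case. Every deterministic word RAM with polynomial word length that decides K\* needs time $2^n/n^{O(1)}$ on some formula with at most $n$ symbols, for all large $n$. One sequence of formulas is hard for all procedures. Conversely, with a suitable expansion order and pruning schedule, the procedure of [11] can be implemented in time $2^{n+o(n)}$ and remains incremental. Both bounds extend to PDL with converse if the exponent counts occurrences of predicates and actions.

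The lower bound rests on a reduction that describes $T$ steps of a RAM with only $\log T+O(\log\log T)$ symbols. The resulting formulas have the form

$$t\wedge\Box^*\bigl(u\wedge(\neg q\vee\underbrace{\Box\cdots\Box}_{m}\,p)\bigr)$$

where $t$ and $u$ have size $O(\log m)$. The single chain of boxes serves as a memory with one bit per symbol. It transmits ones reliably but may turn zeros into ones. A second chain would repair this, but would halve the exponent. We detect the errors by counting instead.

Several ingredients come from earlier work. Chandra, Kozen and Stockmeyer [4] simulate time $T$ in alternating space $O(\log T)$. We need the constant to be 1, and we need this for RAMs. For this we adapt the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [10] and Heath [9]. Single-use memory and its online routing are their ideas. We give a self-contained version whose wiring can be followed in place. The closest lower bound we know is by Balasubramanian and Majumdar [1]. They combine circuits whose gate addresses are edited in place with the time hierarchy theorem, and obtain a nearly quadratic bound for pushdown reachability on multitape Turing machines. Chains of modalities that relate successive configurations appear in Sistla and Clarke [16], and counting to detect one-sided errors is Berger's idea [2]. For the upper bound we use the decremental reachability algorithm of van den Brand et al. [3], much as Chatterjee et al. [5] use decremental algorithms for Markov decision processes.

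We begin by fixing the logic and the machine models. We then transform a RAM computation in four steps: into a single-use computation, a walk, an alternating machine, and a formula. Diagonalization gives the lower bound. After that we develop fast pruning and apply it to tableaux and to PDL. The last section discusses the limits of the results.

## 2 Formulas and Machines

The **formulas** of K\* are given by

$$s ::= p \mid \neg p \mid s\vee s \mid s\wedge s \mid \Diamond s \mid \Box s \mid \Diamond^* s \mid \Box^* s$$

where $p$ is a **predicate**. A **model** has a set of states, a transition relation, and a set of states for each predicate. The formulas $\Diamond s$ and $\Box s$ hold at a state if $s$ holds at some, respectively all, of its successors. The modalities $\Diamond^*$ and $\Box^*$ refer in the same way to the reflexive transitive closure of the transition relation. A formula is **satisfiable** if it holds at some state of some model. We abbreviate $\Diamond\Diamond^*s$ by $\Diamond^+s$ and call $\Diamond^*s$ and $\Diamond^+s$ **eventualities**.

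The **size** $|s|$ is the number of nodes in the syntax tree of $s$. We write $\Box^m p$ for $p$ preceded by $m$ boxes, a formula of size $m+1$. The predicates of an input formula are assumed to be numbered consecutively. Logarithms are to base 2.

A **word RAM** of word length $\ell$ has a finite deterministic program, finitely many registers, and $2^\ell$ memory cells. Registers and cells hold $\ell$ bits and are initially zero, apart from the input. An instruction takes one step. It loads, stores, jumps conditionally, or applies one of finitely many operations computable in time polynomial in $\ell$. If the input is a formula, we let $\ell$ be a fixed polynomial in its size. Our upper bounds refer to this model.

We prove the lower bound for **store machines**. A store machine is a deterministic multitape Turing machine with a store that maps binary strings to binary strings. An access to the store costs the length of the address plus the length of the value. Store machines include ordinary Turing machines, and they simulate word RAMs with slowdown $\ell^{O(1)}$.

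## 3 Single-Use Computations

In Sections 3 to 6 we fix a set $L$ of numbers $h\ge2$. We assume that a word RAM of word length $O(h)$, given $h$ in a register, decides $h\in L$ in $2^hh^{O(1)}$ steps. A **string** is a bit string whose length is a fixed polynomial in $h$. A value is **easily computed** if it is produced by a fixed algorithm that knows $h$ and runs in time polynomial in $h$.

A **single-use computation** of dimension $m$ consists of strings $y_0,\dots,y_T$ with $T<2^m$ and pairwise distinct numbers $g_0,\dots,g_{T-1}<2^m$ such that:

1. $y_0$ is easily computed, and $g_t$ is easily computed from $y_t$.
2. If $g_t\le t$, then $y_{t+1}$ is easily computed from $y_t$ and $y_{g_t}$. Otherwise it is easily computed from $y_t$.
3. Only $y_T$ is marked as final, and it says whether $h\in L$.

Thus a step may fetch an earlier string, but no string is fetched twice.

**Lemma 3.1** For some constant $c$, the set $L$ has single-use computations of dimension $m=h+c\lceil\log h\rceil$.

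**Proof** View the memory of the RAM as a binary tree of depth $\ell$ whose leaves are the cells. A subtree that has never been accessed is represented by a null pointer. Every other node has a record, which holds the cell value for a leaf and two pointers for an inner node. Each string $y_t$ publishes at most one record, and the pointer to this record is $t$. In addition, $y_t$ holds $t$, the registers, the program counter, the pointer to the root, and a buffer for $\ell+1$ records.

An instruction without memory access takes one step. For an access, we fetch the records on the path from the root to the addressed leaf into the buffer, supplying empty records once we meet a null pointer. We perform the load or store in the buffer. Then we publish new versions of all $\ell+1$ records from the leaf upwards, redirecting each pointer along the path to the new version. Finally we update the root pointer. The fetched records are no longer reachable from the root, so they are never fetched again.

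This takes $T=2^hh^{O(1)}$ steps. Choose $c$ such that $T<2^{m-1}$. A step $t$ that fetches nothing sets $g_t=2^{m-1}+t$. ∎

From now on, $m$ is this dimension.

## 4 Walks

A fetch connects two unrelated numbers $t$ and $g_t$, and storing both takes $2m$ bits. We therefore replace fetches by local moves.

A **location** is a pair $(\gamma,i)$ of a **layer** $\gamma$, coded with $O(\log h)$ bits, and a **position** $i<2^m$. Two locations are **adjacent** if their positions differ by 1 or differ in at most one bit. There is no condition on the layers. A **walk** is a sequence of strings $z_0,\dots,z_N$, where each string $z$ names two adjacent locations $\operatorname{loc}z$ and $\operatorname{ref}z$, such that:

1. The locations $\operatorname{loc}z_0,\dots,\operatorname{loc}z_N$ are pairwise distinct, and consecutive ones are adjacent.
2. $z_0$ is easily computed, and $\operatorname{loc}z_0$ has position 0.
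3. For every $\tau<N$ there is a $\sigma\le\tau$ with $\operatorname{ref}z_\tau=\operatorname{loc}z_\sigma$. Moreover, $z_{\tau+1}=F(z_\tau,z_\sigma)$ for a fixed, easily computed function $F$.
4. Only $z_N$ is marked as final. The first bit of $z_\tau$ is 1 if and only if $\tau=N$ and $h\in L$.

So a walk leaves a string at every location it visits, never returns, and reads only from adjacent locations.

We route each fetch from $t$ to $g_t$ by sorting on one bit of $g_t$ at a time. For $0\le k\le m$, call $t,t'<T$ **$k$-equivalent** if $\lfloor g_t/2^k\rfloor=\lfloor g_{t'}/2^k\rfloor$. Let $r_k(t)$ be the number of indices $t'<t$ that are $k$-equivalent to $t$, and let

$$P_k(t):=2^k\lfloor g_t/2^k\rfloor+r_k(t).$$

For $1\le j\le k$, let $b_k(t):=\lfloor g_t/2^{k-1}\rfloor\bmod 2$, and let $Q_{k,j}(t)$ be $P_k(t)$ with its $j$ lowest bits replaced by those of $P_{k-1}(t)$. Part 4 of the next lemma is the standard packing argument for butterfly networks [12].

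**Lemma 4.1**

1. $r_k(t)<2^k$, the function $P_k$ is injective, $P_m(t)=t$, and $P_0(t)=g_t$.
2. If $r_k(t)>0$, then $P_k(t)-1=P_k(t')$ for the last $t'<t$ that is $k$-equivalent to $t$.
3. $Q_{k,k}(t)=P_{k-1}(t)$.
4. If $t\ne t'$ and $b_k(t)=b_k(t')$, then $Q_{k,j}(t)\ne Q_{k,j}(t')$.

**Proof** Since the numbers $g_t$ are distinct, a $k$-equivalence class has at most $2^k$ elements. This gives (1) and (2). It also shows that $P_k(t)$ and $P_{k-1}(t)$ both agree with $g_t$ outside the $k$ lowest bits, which gives (3).

For (4), suppose $t<t'$ and $Q_{k,j}(t)=Q_{k,j}(t')$. Then $P_k(t)$ and $P_k(t')$ agree outside the $j$ lowest bits. Hence $t$ and $t'$ are $k$-equivalent and $r_k(t')-r_k(t)<2^j$. As $b_k(t)=b_k(t')$, they are also $(k-1)$-equivalent. So $P_{k-1}(t')-P_{k-1}(t)$ counts the indices in $[t,t')$ that are $(k-1)$-equivalent to $t$, and

$$0<P_{k-1}(t')-P_{k-1}(t)\le r_k(t')-r_k(t)<2^j.$$

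But $P_{k-1}(t)$ and $P_{k-1}(t')$ have the same $j$ lowest bits, which is impossible. ∎

**Lemma 4.2** The set $L$ has walks with positions below $2^m$.

**Proof** We use layers $S_k$, $C_k$ and $U_{k,j,b}$, and a second copy of each. These are $O(m^2)$ layers. Round $t$ starts at $(S_m,t)$ with a string that holds $t$ and $y_t$. If $y_t$ is final, the walk ends. Otherwise it computes $g_t$ and does the following for $k=m,\dots,1$.

1. The walk is at $(S_k,P_k(t))$. For $b\in\{0,1\}$, it needs the number $n_b$ of indices $t'<t$ that are $k$-equivalent to $t$ and satisfy $b_k(t')=b$. It reads $r_k(t)$ off its position. If $r_k(t)=0$, both numbers are 0. Otherwise it refers to $(C_k,P_k(t)-1)$, where by Lemma 4.1 (2) an earlier round has left them.
2. Since $r_{k-1}(t)=n_{b_k(t)}$, the walk now knows $P_{k-1}(t)$. It increments $n_{b_k(t)}$ and moves to $(C_k,P_k(t))$ with a string that holds both numbers.
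3. It moves through $(U_{k,j,b_k(t)},Q_{k,j}(t))$ for $j=1,\dots,k$, and then to $(S_{k-1},P_{k-1}(t))$.

The walk arrives at $(S_0,g_t)$. If $g_t\le t$, it refers to $(S_m,g_t)$ and obtains $y_{g_t}$. It then computes $y_{t+1}$. Throughout the round it keeps a list of the $O(m^2)$ locations visited in this round. It now passes through this list in reverse order, using the second copy of each layer. This takes it to position $t$, from which it moves to $(S_m,t+1)$. Wherever no reference was specified, $\operatorname{ref}z=\operatorname{loc}z$.

All moves and references are to adjacent locations. A round visits each layer at most once. By Lemma 4.1 (1) and (4), different rounds visit a layer at different positions. ∎

## 5 Alternation

A **tight machine** is an alternating Turing machine with two tapes. Its **main tape** is a cycle of exactly $m$ cells, each holding one bit that is initially 0. Its **work tape** has $O(\log h)$ cells over a fixed alphabet and initially holds $h$ and $m$ in binary. States are existential, universal, or accepting, and the initial state is universal. Every configuration has a 0-successor and a 1-successor, which may coincide.

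The set of **winning** configurations is the least set that contains the accepting configurations, the existential ones with a winning successor, and the universal ones whose successors are both winning. The **rank** of a winning configuration is the stage at which it enters this set. The machine **accepts** $h$ if its initial configuration is winning. A branch rejects by looping.

**Theorem 5.1** There is a tight machine that accepts $h$ if and only if $h\in L$.

**Proof** Consider the walk of Lemma 4.2. An **assertion** $(\lambda,j,v)$ says that some string of the walk has location $\lambda$ and $j$-th bit $v$. The machine keeps the position of $\lambda$ on the main tape. The rest of the assertion and the position of the main head are kept on the work tape. A change from a position to an adjacent one can be named with $O(\log h)$ bits and performed in place.

The machine first guesses a location $\lambda$ and then verifies $(\lambda,1,1)$. To verify an assertion $(\lambda,j,v)$ with layer $\gamma$, it chooses existentially between two tests.

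The *initial test* checks that the position is 0 and that $\gamma$, $j$ and $v$ agree with $z_0$. The latter property is easily computed from $O(\log h)$ bits, so alternating space $O(\log h)$ suffices [4].

The *step test* guesses two locations $\lambda'$ and $\lambda''$. They are given by their layers, a change leading from $\lambda$ to $\lambda'$, and a change leading from $\lambda'$ to $\lambda''$. Let $\delta$ consist of these data together with $\gamma$, $j$ and $v$. Let $\Phi(\delta,z',z'')$ be the easily computed predicate stating that:

- $z'$ is not final and $\operatorname{ref}z'=\operatorname{loc}z''$.
- The $j$-th bit of $F(z',z'')$ is $v$.
- The location of $F(z',z'')$ is obtained from $\operatorname{loc}z'$ by undoing the first change and setting the layer to $\gamma$.

The machine branches universally into three tasks. The first two verify $(\lambda',1,v')$ and $(\lambda'',1,v'')$ for guessed bits $v'$ and $v''$. The third evaluates a logspace-uniform circuit of polynomial size for $\Phi$, starting from the claim that its output is 1. Given a gate and a claimed value, it guesses values for the inputs of the gate, rejects unless they yield the claimed value, and continues universally with each input. A claim about a bit of $\delta$ is checked directly. For a claim about a bit of $z'$ or $z''$, the machine changes the main tape to the position of $\lambda'$ or $\lambda''$, discards $\delta$, and verifies the corresponding assertion. No call returns, so the work tape suffices on every branch.

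Every true assertion is verified. This follows by induction on the index $\tau$ of its string. For $\tau>0$, guess $\lambda'=\operatorname{loc}z_{\tau-1}$ and $\lambda''=\operatorname{ref}z_{\tau-1}$.

Every verified assertion is true. This follows by induction on the rank, and the initial test is clear. In a successful step test, the first two tasks show that the walk has strings $z'$ and $z''$ at $\lambda'$ and $\lambda''$. These are unique because the walk never returns. Hence all input values claimed in the third task are bits of $\delta$, $z'$ and $z''$, and $\Phi(\delta,z',z'')$ holds. So $z'=z_\tau$ for some $\tau<N$, and $F(z',z'')=z_{\tau+1}$ makes the assertion true. ∎

## 6 Chains of Boxes

Let $\mathcal A$ be the machine of Theorem 5.1. We describe it by a formula that spends one symbol on each cell of the main tape. To this end we let the main tape circulate through a small controller.

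A **control state** consists of the state of $\mathcal A$, its work tape, both head positions, a clock with values below $m$, and three counters *due*, *in* and *out* with values up to $m$. It has $r=O(\log h)$ bits. Initially the clock, the counters and the main head position are 0. In one **tick** the controller receives a data bit $p$ and a choice bit $d$, and emits a bit $q$:

1. If the clock equals the main head position, it performs transition $d$ of $\mathcal A$ with $p$ as the scanned bit, and $q$ is the bit written. Otherwise $q=p$.
2. It adds $p$ to *in* and $q$ to *out*.
3. If the clock is $m-1$, it **checks** that *in* equals *due*, sets *due* to *out*, and resets *in* and *out* to 0.
4. It increments the clock modulo $m$.

There are two further output bits. The bit $\mathit{ok}$ is 1 unless the check fails or the tick starts in an accepting state. The bit $\mathit{ex}$ is 1 if the tick ends in an existential state.

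A tick is computed by a circuit of size $O(\log h)$. Indeed, if the work head is coded by a marker in each cell, a step on the work tape has a circuit of linear size, and so have the operations on binary numbers. We take a predicate for each input and each gate of this circuit. Among them are $p$, $d$, $q$, $\mathit{ok}$, $\mathit{ex}$, the old control bits $x_1,\dots,x_r$, and the new control bits $x'_1,\dots,x'_r$. Let $\mathit{gates}$ say, with a formula of constant size per gate, that all gates have the right values. Let $\mathit{init}$ say that $x_1,\dots,x_r$ is the initial control state. We define

$$\begin{aligned}
\mathit{next}&:=\textstyle\bigwedge_{i=1}^r\bigl((x_i'\wedge\Box x_i)\vee(\neg x_i'\wedge\Box\neg x_i)\bigr)\\
\mathit{branch}&:=(\Diamond d\vee\Diamond\neg d)\wedge\bigl(\neg\mathit{ex}\vee(\Diamond d\wedge\Diamond\neg d)\bigr)\\
s_h&:=\mathit{init}\wedge\Box^*\bigl(\mathit{gates}\wedge\mathit{ok}\wedge\mathit{next}\wedge\mathit{branch}\wedge(\neg q\vee\Box^mp)\bigr)
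\end{aligned}$$

A **trace** is an infinite run of the controller from the initial control state. We write $p_\tau$, $d_\tau$ and $q_\tau$ for the bits at tick $\tau$. A trace is **faithful** if $p_\tau=0$ for $\tau<m$ and $p_{\tau+m}=q_\tau$ for all $\tau$. Every sequence of choice bits determines one faithful trace, and all checks in this trace succeed.

Consider a faithful trace at the start of tick $\tau$. For $\tau\le\sigma<\tau+m$, regard $p_\sigma$ as the content of cell $\sigma\bmod m$. Together with the control state, this gives a configuration $K_\tau$ of $\mathcal A$ that depends only on $d_0,\dots,d_{\tau-1}$. The configuration $K_0$ is initial. If tick $\tau$ performs a transition, then $K_{\tau+1}$ is the $d_\tau$-successor of $K_\tau$. Otherwise $K_{\tau+1}=K_\tau$. Among any $m$ consecutive ticks, at least one performs a transition.

**Lemma 6.1** If all checks of a trace succeed and $q_\tau\le p_{\tau+m}$ for all $\tau$, then the trace is faithful.

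**Proof** The first check gives $p_0=\dots=p_{m-1}=0$. The later checks show, for every $k\ge0$, that the sum of $p_{\tau+m}-q_\tau$ over $km\le\tau<(k+1)m$ is 0. No term is negative, so all terms are 0. ∎

**Lemma 6.2** If $\mathcal A$ accepts $h$, then $s_h$ is unsatisfiable.

**Proof** Suppose $s_h$ holds at a state $w_0$. By $\mathit{init}$, $\mathit{gates}$ and $\mathit{next}$, the predicate values along any infinite path from $w_0$ form a trace. By $\mathit{ok}$ and the chain of boxes, Lemma 6.1 applies, so this trace is faithful. By $\mathit{branch}$, every finite path from $w_0$ extends to an infinite one. Hence a path $w_0,\dots,w_\tau$ determines $K_0,\dots,K_{\tau+1}$, and by $\mathit{ok}$ none of these is accepting.

We build a path on which all configurations are winning and every transition decreases the rank. Suppose $w_0,\dots,w_{\tau-1}$ are chosen and $K_\tau$ is winning. If $K_\tau$ is universal, as $K_0$ is, then both successors have smaller rank and the value of $d$ at $w_\tau$ does not matter. If $K_\tau$ is existential, then $\mathit{ex}$ holds at $w_{\tau-1}$. By $\mathit{branch}$ we can choose $w_\tau$ such that $d_\tau$ selects a successor of smaller rank. The rank thus decreases infinitely often, which is impossible. ∎

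**Lemma 6.3** If $\mathcal A$ does not accept $h$, then $s_h$ is satisfiable.

**Proof** Take as states the sequences $d_0\dots d_\tau$ for which none of $K_0,\dots,K_{\tau+1}$ is winning. A transition of the model appends one bit. At $d_0\dots d_\tau$, the predicates have their values at tick $\tau$ of the faithful trace. Then $\mathit{gates}$, $\mathit{next}$ and $\neg q\vee\Box^mp$ hold everywhere.

A configuration that is not winning is not accepting and has a successor that is not winning. If it is existential, neither successor is winning. Hence $\mathit{ok}$ and $\mathit{branch}$ hold everywhere, and there is a state of length 1. This state satisfies $s_h$. ∎

**Theorem 6.4** Let a word RAM of word length $O(h)$ decide $h\in L$ in $2^hh^{O(1)}$ steps. Then one can compute in time $h^{O(1)}$ a formula $s_h$ without eventualities such that $|s_h|=h+O(\log h)$ and $s_h$ is unsatisfiable if and only if $h\in L$.

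**Proof** Combine Theorem 5.1 with Lemmas 6.2 and 6.3. The size of $s_h$ is $m+O(\log h)$. ∎

## 7 The Lower Bound

It remains to choose $L$. We use the usual diagonalization for sets that are hard almost everywhere (see [7]).

**Lemma 7.1** There is a set $L$ satisfying the assumption of Theorem 6.4 such that every store machine deciding $L$ needs time more than $2^{h+1}$ for all but finitely many $h$.

**Proof** Let $M_e$ be the store machine described by the binary expansion of $e$. We define $L$ in stages $i=2,3,\dots$. At stage $i$, run every uncancelled $M_e$ with $e\le i$ on input $i$ for time $2^{i+1}$. If none halts, let $i\notin L$. Otherwise cancel the halting machine with the least index, and let $i\in L$ if and only if this machine rejects.

If $M_e$ decides $L$, it is never cancelled. So every stage $i\ge e$ at which it halts in time cancels a machine with a smaller index. There are at most $e$ such stages.

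To decide $h\in L$, a word RAM performs the stages up to $h$. It keeps tapes in arrays and the store in a trie. Each of the $O(h^2)$ simulations then takes $2^hh^{O(1)}$ steps and memory cells, so word length $O(h)$ suffices. ∎

**Theorem 7.2** There are formulas $s_2,s_3,\dots$ without eventualities, computable in time $h^{O(1)}$ and of size $|s_h|=h+O(\log h)$, such that every store machine deciding satisfiability needs time more than $2^h$ on $s_h$ for all but finitely many $h$.

**Proof** Apply Theorem 6.4 to the set $L$ of Lemma 7.1. Suppose a machine deciding satisfiability needs time at most $2^h$ on $s_h$ for infinitely many $h$. Computing $s_h$, running this machine and negating its answer decides $L$. For infinitely many $h$ this takes time at most $2^h+h^{O(1)}\le2^{h+1}$, contrary to Lemma 7.1. ∎

**Corollary 7.3** For every store machine or word RAM that decides satisfiability for K\*, there is a constant $c$ such that, for all large $n$, it needs time at least $2^n/n^c$ on some formula of size at most $n$ without eventualities.

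**Proof** Choose $h=n-O(\log n)$ such that $|s_h|\le n$. For a word RAM, use its simulation by a store machine. ∎

## 8 Fast Pruning

We turn to upper bounds. All pruning conditions we need can be put in one form: a certain vertex of a graph must keep a path to a sink.

A **pruning problem** consists of a finite set of **items** and a directed graph with a vertex $\top$. Each vertex other than $\top$ may have an item as its **owner**. Each item has a set of vertices called its **obligations**. A set $Y$ of items is **stable** if every obligation of every item in $Y$ has a path to $\top$ on which all owners belong to $Y$. Stable sets are closed under union, so there is a largest one. The size of the problem is the total number of items, vertices, edges and obligations.

**Theorem 8.1 (van den Brand et al. [3], Corollary 1.9)** Given a directed graph with $N$ edges that undergoes edge deletions, a deterministic algorithm can explicitly maintain the set of vertices reachable from a fixed vertex in total time $N\cdot e^{O((\log N)^{5/6}\log\log N)}$.

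**Lemma 8.2** The largest stable set of a pruning problem of size $N$ can be computed deterministically in time $N\cdot2^{O((\log N)^{6/7})}$. If the graph is acyclic, time $O(N)$ suffices.

**Proof** Let $Y$ initially contain all items. Apply Theorem 8.1 to the reversed graph to maintain the vertices that reach $\top$. Whenever an obligation of an item in $Y$ does not reach $\top$, remove this item from $Y$ and delete all edges leaving the vertices it owns. Since the data structure is deterministic, the deletions may depend on its answers.

By induction, $Y$ always contains every stable set. At the end, every obligation of an item in $Y$ reaches $\top$ by remaining edges, so $Y$ is stable. The work outside the data structure is linear.

In an acyclic graph, the vertices that reach $\top$ are those left after repeatedly removing vertices other than $\top$ that have no outgoing edge. Counters for the outgoing edges maintain this set in linear total time. ∎

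## 9 An Optimal Incremental Procedure

We recall the tableaux of [11]. A **clause** is a nonempty set of formulas none of which has the form $t\wedge u$ or $\Box^*t$. Each formula induces a clause: $\lfloor t\wedge u\rfloor=\lfloor t\rfloor\cup\lfloor u\rfloor$, $\lfloor\Box^*t\rfloor=\lfloor t\rfloor\cup\{\Box\Box^*t\}$, and $\lfloor t\rfloor=\{t\}$ otherwise. Call formulas $t\vee u$ and $\Diamond^*t$ **branching**. A clause is **clashed** if it contains both $p$ and $\neg p$ for some $p$. Any other clause is a **$\beta$-clause** if it contains a branching formula, and an **$\alpha$-clause** if not. There are two kinds of **links**:

- From an $\alpha$-clause $C$ with $\Diamond t\in C$, an $\alpha$-link labelled $(\Diamond t,t)$ leads to $\lfloor t\rfloor\cup\bigcup_{\Box u\in C}\lfloor u\rfloor$.
- From a $\beta$-clause $C$ with $u\in C$, a $\beta$-link labelled $(u,v)$ leads to $(C\setminus\{u\})\cup\lfloor v\rfloor$. Here $u=t_1\vee t_2$ and $v\in\{t_1,t_2\}$, or $u=\Diamond^*t$ and $v\in\{t,\Diamond^+t\}$.

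A **tableau** is a set of clauses and links between them in which all $\beta$-links leaving a clause decompose the same formula $u$. A clause is **expanded** if no further link from it can be added.

A tableau $\mathcal T$ yields a pruning problem whose items are its clauses. Each clause $C$ owns a vertex $[C]$ with an edge to $\top$. It also owns its obligations, which are as follows:

1. If $C$ is clashed, one vertex without outgoing edges.
2. If $C$ is an $\alpha$-clause, one vertex for each $\Diamond t\in C$. It has an edge to $[D]$ if $\mathcal T$ has the link labelled $(\Diamond t,t)$ from $C$ to $D$.
3. If $C$ is a $\beta$-clause, one vertex with an edge to $[D]$ for each link in $\mathcal T$ from $C$ to $D$.
4. One vertex $e|C$ for each eventuality $e\in C$. Consider a link in $\mathcal T$ from $C$ to $D$ labelled $(u,v)$. If $e=u=\Diamond^*v$, there is an edge to $[D]$. In the other cases with $e=u$, there is an edge to $v|D$. If $e\ne u$ and $C$ is a $\beta$-clause, there is an edge to $e|D$.

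We call this the **eager problem**. The **cautious problem** has additional edges to $\top$ where links are missing. They leave all obligations of unexpanded $\beta$-clauses. They also leave the obligations in (2) and (4) that belong to a diamond of an $\alpha$-clause whose link is missing.

The paths from $e|C$ to $\top$ in the two problems are the runs and the plans of [11]. (As in the examples there, a link labelled $(\Diamond^*t,\Diamond^+t)$ passes the eventuality on to $\Diamond^+t$.) Obligations (1) to (3) express the remaining pruning conditions. Hence the set $\mathcal E^{\mathcal T}$ of evident clauses is the largest stable set of the eager problem. The set $\mathcal R^{\mathcal T}$ of refuted clauses is the complement of the largest stable set of the cautious problem.

**Theorem 9.1 (Kaminski and Smolka [11])**

1. The clauses in $\mathcal E^{\mathcal T}$ are satisfiable, and those in $\mathcal R^{\mathcal T}$ are not (Corollary 6.5 and Theorem 8.8 there).
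2. Both sets are monotone in $\mathcal T$ (Proposition 6.1 and Lemma 8.6).
3. If some clause of $\mathcal T$ lies outside $\mathcal E^{\mathcal T}\cup\mathcal R^{\mathcal T}$, then some such clause is not expanded (Theorem 7.3 and Lemma 8.9).

Let $s$ be the input formula and $n=|s|$. Fix a linear order on the subformulas of $s$ in which each formula is greater than its proper subformulas. A tableau is **ordered** if all its clauses are reachable from $\lfloor s\rfloor$ and every $\beta$-link decomposes the greatest branching formula of its clause. It is a **certificate** if in addition $\lfloor s\rfloor\in\mathcal E^{\mathcal T}\cup\mathcal R^{\mathcal T}$.

**Lemma 9.2** An ordered tableau has at most $(n+1)2^n$ clauses.

**Proof** Obtain $B$ from the set of subformulas of $s$ by removing the conjunctions and replacing each $\Box^*t$ with $\Box\Box^*t$. Then $|B|\le n$, and $\lfloor v\rfloor\subseteq B$ for every subformula $v$. Every member of a clause either lies in $B$ or has the form $\Diamond^+t$ with $\Diamond^*t\in B$. Call the members outside $B$ *extra*.

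We claim that if a clause contains an extra formula $\Diamond^+t$, then $\Diamond^*t$ is greater than all branching formulas of the clause. This holds for $\lfloor s\rfloor$ and for targets of $\alpha$-links, which contain no extra formulas. A $\beta$-link removes the greatest branching formula $u$ and adds only smaller branching formulas. It adds an extra formula $\Diamond^+t$ only if $u=\Diamond^*t$. So it preserves the claim.

Replacing every extra $\Diamond^+t$ with $\Diamond^*t$ turns a clause into a subset of $B$. By the claim, this can be undone if we know the greatest branching formula of the clause, or that there is none. ∎

Figure 1 shows a schedule for the incremental procedure of [11]. The links may be selected by any deterministic rule that takes time $n^{O(1)}$ per link, for instance breadth-first or depth-first search.

> $\mathcal T:=\{\lfloor s\rfloor\}$
>
> repeat
>
> 1. Compute $\mathcal E:=\mathcal E^{\mathcal T}$ and $\mathcal R:=\mathcal R^{\mathcal T}$ with Lemma 8.2.
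> 2. Return SAT if $\lfloor s\rfloor\in\mathcal E$, and UNSAT if $\lfloor s\rfloor\in\mathcal R$.
> 3. Keeping $\mathcal T$ ordered, add links that leave clauses outside $\mathcal E\cup\mathcal R$, together with their targets. Stop when the number of links reaches the next power of 2 or no such link is left.

Figure 1: Incremental procedure with doubling

**Theorem 9.3** The procedure in Figure 1 decides satisfiability. If it builds $N$ clauses, it takes time $N\cdot2^{O((\log N)^{6/7})}\cdot n^{O(1)}$. If its first $k\ge1$ links form a certificate, it adds fewer than $2k$ links in total.

**Proof** The answers are correct by Theorem 9.1 (1). Suppose step 3 runs out of links. Then all clauses outside $\mathcal E\cup\mathcal R$ are expanded, and by Theorem 9.1 (2) and (3) the next iteration returns. Every other iteration after the first doubles the number of links, so by Lemma 9.2 there are $O(n)$ iterations. Each solves two pruning problems of size at most $Nn^{O(1)}$. Clauses are looked up in a trie in time $n^{O(1)}$. The last claim follows from Theorem 9.1 (2). ∎

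**Theorem 9.4** The deterministic worst-case time for deciding satisfiability of K\* formulas of size at most $n$ on a word RAM with polynomial word length lies between $2^{n-O(\log n)}$ and $2^{n+O(n^{6/7})}$. For formulas without eventualities it is $2^{n\pm O(\log n)}$.

**Proof** The lower bound is Corollary 7.3. The upper bound follows from Lemma 9.2 and Theorem 9.3. Without eventualities both pruning problems are acyclic, so the second part of Lemma 8.2 applies. ∎

## 10 PDL with Converse

Formulas of PDL with converse are built from predicates with $\neg$, $\wedge$, $\vee$, $\langle\pi\rangle$ and $[\pi]$. Programs $\pi$ are regular expressions over actions $a$, their converses $\bar a$, and tests $t?$. From now on, $a$ ranges over actions and converses, with $\bar{\bar a}=a$. The occurrences of predicates and actions in a formula are its **letters**. Let $s$ have size $n$ and $k$ letters.

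We implement Pratt's deletion method [14] as a pruning problem. The transition relation of this method may have about $4^k$ pairs, so we represent it by paths in a hypercube.

Rewrite $[\pi]t$ as $\neg\langle\pi\rangle\neg t$. For each occurrence of a subformula $\langle\pi\rangle t$, take the usual linear-size automaton for $\pi;t?$. Its transitions are labelled with $\varepsilon$, tests, or actions. Altogether there is one action transition per occurrence of an action in $s$. Let $\Delta_a$ be the set of transitions labelled $a$. An **atom** is a predicate of $s$ or an action transition, so there are at most $k$ atoms.

For a set $X$ of atoms, we define $X\rhd t$ for subformulas $t$ and $X\rhd r$ for automaton states $r$ by induction on formulas:

- $X\rhd p$ if and only if $p\in X$. The Boolean connectives have their usual meaning.
- A transition is **enabled** in $X$ if its label is $\varepsilon$ or a test $u?$ with $X\rhd u$.
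- $X\rhd r$ if and only if enabled transitions lead from $r$ to a final state or to the source of a transition in $X$.
- $X\rhd\langle\pi\rangle t$ if and only if $X\rhd r$ for the initial state $r$ of its automaton.

Let $D_a(X)$ be the set of transitions in $\Delta_a$ whose target $r$ satisfies $X\rhd r$. We write $X\to_aX'$ if $D_a(X')\subseteq X$ and $D_{\bar a}(X)\subseteq X'$. Then $\to_{\bar a}$ is the converse of $\to_a$.

The items of the pruning problem are the sets of atoms. A set $X$ owns a vertex $(X,r)$ for each automaton state $r$. For each set $Z$ of atoms and each $\theta\in\Delta_a$, there is a vertex $(Z,\theta)$ without an owner. Among these we single out

$$\begin{aligned}
\operatorname{out}(X,\theta)&:=\bigl((X\cap\Delta_a)\cup D_{\bar a}(X),\ \theta\bigr)\\
\operatorname{in}(X,\theta)&:=\bigl(D_a(X)\cup(X\cap\Delta_{\bar a}),\ \theta\bigr)
\end{aligned}$$

The obligations of $X$ are the vertices $\operatorname{out}(X,\theta)$ with $\theta\in X$. The edges are as follows:

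1. From $(X,r)$ to $\top$ if $r$ is final, and to $(X,r')$ if a transition from $r$ to $r'$ is enabled in $X$.
2. From $(X,r)$ to $\operatorname{out}(X,\theta)$ if $\theta\in X$ has source $r$.
3. For $\theta\in\Delta_a$, from $(Z,\theta)$ to $(Z',\theta)$ if $Z'$ arises from $Z$ by removing an element of $\Delta_a$ or adding an element of $\Delta_{\bar a}$.
4. From $\operatorname{in}(X,\theta)$ to $(X,r)$, where $r$ is the target of $\theta$.

For $\theta\in\Delta_a$, edges of kind (3) lead from $\operatorname{out}(X,\theta)$ to $\operatorname{in}(X',\theta)$ exactly if $X\to_aX'$.

**Lemma 10.1** The formula $s$ is satisfiable if and only if $X\rhd s$ for some $X$ in the largest stable set.

**Proof** An automaton runs in a model by following action transitions along the corresponding relations and passing tests at states where they hold. Thus $\langle\pi\rangle t$ holds at a state if and only if its automaton has an accepting run from there.

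Given a model of $s$ and a state $w$, let $X_w$ consist of the predicates true at $w$ and the action transitions with which an accepting run can begin at $w$. By induction on formulas, $X_w\rhd t$ if and only if $t$ holds at $w$, and $X_w\rhd r$ if and only if there is an accepting run from $w$ in state $r$. Hence an $a$-step from $w$ to $w'$ implies $X_w\to_aX_{w'}$. So accepting runs yield paths to $\top$, and the sets $X_w$ form a stable set.

Conversely, turn a nonempty stable set $Y$ into a model with the relations $\to_a$, where $p$ holds at $X$ if $p\in X$. We show by induction on $t$ that $t$ holds at $X$ if and only if $X\rhd t$. Only diamonds need an argument, and the induction hypothesis covers the tests of their automata.

Suppose there is an accepting run from $X$. Going backwards along it, we see that each of its pairs $(X',r)$ satisfies $X'\rhd r$. For an action step $\theta$ from $X'$ to $X''$, this holds because $\theta\in D_a(X'')\subseteq X'$. Now suppose $X\rhd r$ for the initial state $r$. Enabled transitions lead from $r$ to a final state or to the source of some $\theta\in X$. In the second case, stability gives a path from $\operatorname{out}(X,\theta)$ to $\top$ with all owners in $Y$. In both cases we obtain an accepting run. ∎

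**Theorem 10.2** Satisfiability for PDL with converse can be decided on a word RAM in deterministic time $2^{k+O(k^{6/7})}n^{O(1)}$ for formulas of size $n$ with $k$ letters. Every store machine or word RAM deciding it needs worst-case time $2^k/k^{O(1)}$, already on formulas without converse that have at most $k$ letters and size $O(k)$.

**Proof** The pruning problem can be built in time $2^kn^{O(1)}$, so Lemmas 8.2 and 10.1 give the upper bound. For the lower bound, read $\Box$, $\Diamond$ and $\Box^*$ in Theorem 7.2 as $[a]$, $\langle a\rangle$ and $[a^*]$. Then $s_h$ has $h+O(\log h)$ letters and size $O(h)$. ∎

## 11 Other Logics and Machines

The formulas $s_h$ use $\Box^*$ only to state one global assumption, and they force every reachable state to have a successor. The lower bound therefore also holds for $\mathcal{ALC}$ with general TBoxes and for CTL, provided that $\forall R$ and $\mathsf{AX}$ each count as one symbol. Some such convention is necessary, since charging two symbols per box would change the base.

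Our lower bound concerns the worst case and deterministic procedures. It does not say how provers behave on formulas from applications. Nor does it cover randomized procedures, for which even a superpolynomial bound would separate BPP from EXPTIME. The superpolynomial gap between our two bounds comes entirely from Theorem 8.1. A deterministic algorithm for decremental reachability with polylogarithmic amortized update time would give $2^{n\pm O(\log n)}$ for all of K\*.

Our upper bound does not extend directly to CTL, because a universal eventuality is not witnessed by a single path. Nominals are a different obstacle. Nguyen [13] gives an exponential-time tableau procedure for PDL with nominals, but models with nominals are not closed under union, so the argument from a largest stable set fails. We do not know whether base 2 can be achieved for either logic.
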